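# Interpolate-and-Sandwich: A Deterministic Global Optimization Algorithm for Generic Smooth Multilevel Programming Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for optimistic multilevel programs on a box, with nonconvex objectives and with inequality and equality constraints at every level. No constraint qualification is assumed. The numbers of levels, variables and constraints are arbitrary but fixed. The data have a finite order of smoothness, determined by these numbers, and are accessed through polynomial approximations. Whenever the algorithm stops, it correctly decides feasibility and attainment and, for a feasible problem, encloses the exact optimal value. It stops for every tolerance on an open and dense set of instances, where the optimal value, if finite, is locally Lipschitz in the data. After a small random polynomial perturbation of any instance, it stops almost surely, and in polynomial time with high probability. By contrast, feasibility of $k$-level programs with computable smooth data is $\Sigma^1_{k-1}$-hard for $k\ge2$. The positive results follow from a stability theorem for arbitrary first-order properties of sufficiently smooth functions on a box. The order of smoothness and the exponents are very large, so the contribution is theoretical.

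## 1 Introduction

A regulator sets a tariff, a producer replies with an operating plan, and the plant settles into an equilibrium that minimizes its free energy. Each party in such a chain optimizes subject to the reactions of those below it. In engineering models the lower problems are often nonconvex. They also contain equations whose number of solutions changes with the decisions taken above.

The optimistic $k$-level problem is the following. Let $I=[0,1]$ and $x=(x_1,\dots,x_k)\in I^d$, where the block $x_j$ belongs to level $j$. Starting from $R_{k+1}=I^d$, define for $j=k,\dots,1$ the feasible and reaction sets

$$
\begin{aligned}
M_j&=\{x\in R_{j+1}: g_j(x)\le0,\ h_j(x)=0\},\\
R_j&=\{x\in M_j: F_j(x)\le F_j(x')\text{ for all }x'\in M_j\text{ with }x'_{<j}=x_{<j}\}.
\end{aligned}
\tag{1}
$$

The leader seeks

$$
F^*=\inf\{F_1(x):x\in M_1\}.
\tag{2}
$$

All functions may depend on all variables, and $g_j,h_j$ are vector valued.

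For $k=2$, deterministic global methods were developed in [1–4]. Our starting point is the Branch-and-Sandwich algorithm of Kleniati and Adjiman [1], which traps both optimal values between lower and upper bounds. Its formulation admits inner equations, but it assumes an inner constraint qualification at every outer decision. This assumption fails on an open set of problems (cf. Example 2.1). Coupling equations are treated in [5] when they determine some of the variables uniquely. All these methods work with a tolerance in the inner problem, and inner tolerances can move the answer far from the exact one [6].

Some restriction is unavoidable, since smooth bilevel problems can be extremely pathological [7]. It is then natural to ask whether the pathologies are exceptional. Generic structure and stability results for two levels and one outer variable appear in [8, 9]. They rest on a classification of singularities, which is not available in general dimension.

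In this paper we answer the question for every number of levels, variables and constraints. Fix these numbers. We show that there are a finite order $\rho$ and an algorithm with the following properties for $C^\rho$ data given by polynomial approximations (Theorem 5.2).

- Every answer it returns is correct for the exact problem (1)–(2).
- It terminates for all tolerances on one open and dense set of instances. On that set, all minimizing sequences of a feasible problem converge to a single point, which is locally Lipschitz in the data.
- It has polynomial smoothed complexity, in a high-probability version of the sense of [10].

The approach avoids both optimality conditions and singularity theory. We represent the data by their Hermite interpolant at finitely many moving nodes. We then prove that a first-order statement about the data can change its truth value only where this interpolant meets a fixed semialgebraic set, which almost every polynomial instance avoids. Away from that set, one can solve a nearby polynomial problem exactly and sandwich the true answer around the result.

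The paper is organized as follows. Sect. 2 gives the background and discusses the challenges. The interpolation scheme is introduced in Sect. 3. The stability theorem is proved in Sect. 4, where related work on decision procedures is also discussed. Sect. 5 presents the algorithm and the main convergence result. Sect. 6 treats examples and limitations, and Sect. 7 concludes. Appendices A and B complement Sect. 5 and 6, respectively.

## 2 Background Theory

### 2.1 Definitions, notations and properties

We collect all data into one map $f:I^d\to\mathbb R^\ell$. We write $\mathcal F=C^\rho(I^d,\mathbb R^\ell)$ and denote the $C^j$ norm by $\|\cdot\|_j$. The space $P_D$ consists of the polynomial maps $\mathbb R^d\to\mathbb R^\ell$ of degree less than $D$ in each variable. On $P_D$, $|\cdot|$ is the maximum norm of the coefficients. Projection onto the first $n$ coordinates is written $\pi_n$, and $\dim\emptyset=-1$.

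We use the following standard facts about semialgebraic sets [11, 12].

**S1:** Semialgebraic sets are closed under Boolean operations and projections, effectively so for rational coefficients. Suppose that the numbers of variables and polynomials in a formula are fixed. Then quantifier elimination produces polynomials whose number and degrees are polynomial in the input degree. For rational input in dense encoding, it runs in polynomial time.

**S2:** A semialgebraic set has a finite partition into semialgebraic $C^1$ submanifolds. If the set is defined over $\mathbb Q$, such a partition can be computed over $\mathbb Q$. If $\dim U\le e$ with $e\ge0$, then $\dim(\overline U\setminus U)\le e-1$.

**S3:** Semialgebraic maps do not raise dimension. If all nonempty fibres of such a map have dimension $j$, the dimension of its domain exceeds that of its image by $j$. A semialgebraic $C^1$ map on a manifold sends the points where its rank is less than $e$ onto a set of dimension less than $e$.

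**S4:** If $U\subset\mathbb R^a\times\mathbb R^b$ is semialgebraic, then $(\overline U)_q=\overline{U_q}$ for almost every $q\in\mathbb R^a$. Here the subscript denotes the fibre over $q$. This follows from Hardt's triviality theorem for the pair $(\overline U,U)$.

**Definition 2.1** (Formula and definable quantity). *An atomic formula is an inequality $Q\ge0$. Here $Q$ is a polynomial with rational coefficients in some variables and in finitely many values $f_i(z)$, each $z$ being a $d$-tuple of variables. Formulas are built from atomic ones by Boolean connectives and quantifiers. All variables range over $I$.*

*A definable quantity is a function $v(f)\in I$ for which some formula $\chi(t)$ holds, for every continuous $f$, exactly when $t=v(f)$.*

The truth value of a sentence, written as $0$ or $1$, is a definable quantity.

### 2.2 Optimistic multilevel programming problems

The *format* of problem (1)–(2) consists of $k$ and the numbers of variables and constraints at each level. The infimum in (2) need not be attained, which motivates the next definition.

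**Definition 2.2** (Limit solution). *A limit solution is a minimizer of $F_1$ over $\overline{M_1}$. We denote the lexicographically smallest one by $x^*(f)$, and put $x^*(f)=0$ if $M_1=\emptyset$.*

The limit solutions are exactly the cluster points of minimizing sequences of exactly feasible points. In particular, $F^*=F_1(x^*)$ when $M_1\neq\emptyset$.

**Remark 2.1.** The sets in (1), closures and lexicographic minima are all expressed by formulas. Hence the coordinates of $x^*$ are definable quantities. So are the truth values of "the problem is feasible", "the infimum is attained" and "there is at most one limit solution". The formulas depend only on the format.

We make two assumptions.

**Assumption 2.1.** *The data belong to $\mathcal F=C^\rho$, where $\rho$ exceeds a finite threshold depending only on the formulas under consideration.*

Each construction below uses finitely many derivatives, and their number depends on neither $f$ nor $\rho$. The threshold accounts for all these constructions and for one further requirement in Appendix A.

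**Assumption 2.2.** *Given a rational $\delta\in(0,1]$, an oracle returns a polynomial map $p$ with rational coefficients and $\|f-p\|_{\rho-1}\le\delta$. The dense encoding of $p$ has length bounded by a fixed polynomial in $(1+\|f\|_\rho)/\delta$.*

Such approximations always exist, by (8) in Appendix A and rounding. Running times do not include the work done inside the oracle.

### 2.3 Challenges

**Example 2.1.** Up to a rescaling of the box, the following problem has the form (1)–(2):

$$
\inf_{x\in[0,3],\,y}\ x+(y-2)^2\quad\text{s.t.}\quad y\in\arg\min_{z\in[-3,3]}\{z: z^3-3z-x=0\}.
$$

For $x\le2$ the follower chooses a root $y\le-1$, and the leader pays at least $9$. For $x>2$ the only root exceeds $2$. Thus $F^*=2$, the infimum is not attained, and the limit solution is $(2,2)$.

At $x=2$, the inner solution $y=-1$ is not a KKT point, so no constraint qualification holds. The inner value function also jumps there. The fold responsible for this is nondegenerate, so these features survive every $C^2$-small perturbation.

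Two further difficulties arise in general. First, each additional level optimizes over a set that need not be closed. Second, the points compared in (1) may coalesce, so transversality at distinct points does not by itself give open conditions. Interpolation resolves the second difficulty, and an induction on formulas resolves the first.

## 3 Interpolation Scheme

### 3.1 Interpolation at moving nodes

Let $w\in I^N$ and $r\ge1$. Form the list of $Nr$ nodes in which each $w_i$ is repeated $r$ times. Let

$$
J^r_wf\in P_{Nr}
$$

be the tensor-product Hermite interpolant of $f$ that uses this list in each of the $d$ variables. Multiplicities add when nodes coincide. The idea of using Newton interpolation to handle coalescing points in transversality arguments is due to Grigoriev and Yakovenko [13].

**Lemma 3.1.** *The interpolation operators have the following properties.*

*(i) $J^r_w$ is linear, is the identity on $P_{Nr}$, and does not depend on the order of the $w_i$. The maps $J^r_wf$ and $f$ agree at every point whose coordinates occur in $w$. For $q\in P_D$, $J^r_wq$ is polynomial in $(w,q)$ with rational coefficients.*

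*(ii) The map $w\mapsto J^r_wf$ is $C^1$, with $C^1$ norm at most $c\|f\|_{dNr}$ for a computable constant $c$.*

*(iii) $J^r_wJ^{r'}_{(w,w')}f=J^r_wf$ whenever $r'\ge r$. If $q=J^{r+1}_wf$, then $\omega\mapsto J^r_\omega f$ and $\omega\mapsto J^r_\omega q$ have the same derivative at $w$.*

*Proof.* We use the basic properties of divided differences [14]. In Newton's form, the coefficients of $J^r_wf$ are tensor divided differences of $f$ on sublists of the nodes. The basis polynomials depend polynomially on $w$. The interpolant has the same divided differences as $f$ on every product of sublists. This gives (i) and the first part of (iii).

By the Hermite–Genocchi formula, each coefficient is an integral of a derivative of $f$ of order at most $d(Nr-1)$. The derivative is evaluated at points of $I^d$ that depend linearly on $w$. This gives (ii).

Finally, the derivative of a divided difference with respect to $w_i$ is a sum of divided differences in which $w_i$ occurs once more. These are shared by $f$ and $J^{r+1}_wf$. $\square$

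We omit the superscript $r$ when it is clear.

### 3.2 Existential families

A *family over $I^n$* is a subset $A\subset\mathcal F\times I^n$, where $n=0$ is allowed. Its fibre at $f$ is $A_f$. Projections of families always retain $f$, and closures are taken in $\mathcal F\times I^n$.

**Definition 3.1** (Condition and existential family). *A condition is a semialgebraic set $S\subset I^N\times P_{Nr}$ defined over $\mathbb Q$. It determines the family*

$$
[S]=\{(f,w)\in\mathcal F\times I^N:(w,J^r_wf)\in S\}.
$$

*A family of the form $\pi_n[S]$ is called existential.*

**Definition 3.2** (Dimension). *A statement holds for almost every polynomial if, for every sufficiently large $D$, it holds for almost every $q\in P_D$. For an existential family $A$, we write $\dim A\le e$ if the semialgebraic set $A_q$ has dimension at most $e$ for almost every polynomial $q$.*

Dimension is thus measured on polynomial data only. The topological statements below concern all of $\mathcal F$.

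**Lemma 3.2.** *(i) Existential families are closed under finite unions and intersections, projections, and adding, permuting or identifying variables. An atomic formula and its negation define existential families.*

*(ii) If $A=\pi_n[S]$, then $\overline A=\pi_n[\overline S]$. Moreover, $(\overline A)_q=\overline{A_q}$ for almost every polynomial $q$. In particular, closure preserves dimension bounds.*

*Proof.* (i) By Lemma 3.1(i) and (iii), a condition can be rewritten with more nodes and a larger $r$. We may therefore give two conditions disjoint auxiliary variables and a common pair $(N,r)$. For a common pair, $S\mapsto[S]$ commutes with Boolean operations. The listed closure properties follow. The statement about atomic formulas follows from Lemma 3.1(i).

(ii) The family $[\overline S]$ is closed, because $(f,w)\mapsto J_wf$ is continuous. Let $(f,w)\in[\overline S]$, and choose $(w^i,s^i)\in S$ converging to $(w,J_wf)$. Put

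$$
f^i=f+s^i-J_{w^i}f.
\tag{3}
$$

Then $f^i\to f$ and $J_{w^i}f^i=s^i$. Hence $\overline{[S]}=[\overline S]$. Projection along a compact factor commutes with closure, so $\overline A=\pi_n[\overline S]$.

If $f\in P_D$ and $D\ge Nr$, the sequence (3) stays in $P_D$. Thus $\overline A\cap(P_D\times I^n)$ is the closure of the semialgebraic set $A\cap(P_D\times I^n)$. Now apply S4 and S2. $\square$

### 3.3 Regular points

Let $S$ be a condition that is a $C^1$ manifold, and let $\lambda\subset\{1,\dots,N\}$. We call $(f,w)\in[S]$ *$\lambda$-regular* if the map

$$
\Lambda_f:S\to P_{Nr}\times\mathbb R^\lambda,\qquad \Lambda_f(\omega,s)=(s-J_\omega f,\ \omega_\lambda),
$$

has a surjective derivative at $(w,J_wf)$.

**Lemma 3.3.** *(i) The $\lambda$-regular points form a family $[S']$ for a condition $S'\subset I^N\times P_{N(r+1)}$.*

*(ii) Let $(f,w)$ be $\lambda$-regular. On a neighborhood of $(f,w_\lambda)$ in $\mathcal F\times\mathbb R^\lambda$, there is a Lipschitz map $\phi$ such that*

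$$
\phi(f,w_\lambda)=w,\qquad (f',\phi(f',y))\in[S],\qquad \phi(f',y)_\lambda=y.
$$

*(iii) For almost every polynomial $q$, the set $[S]_q$ is a $C^1$ manifold, possibly empty. Its $\lambda$-regular points are exactly those at which $w\mapsto w_\lambda$ is a submersion on $[S]_q$.*

*Proof.* (i) The tangent spaces of $S$ form a semialgebraic family. By Lemma 3.1, the derivative of $\omega\mapsto J_\omega f$ at $w$ is a polynomial function of $(w,J^{r+1}_wf)$.

(ii) The map $\Lambda_f$ has a local $C^1$ right inverse $(\tau_1,\tau_2)$ that sends $(0,w_\lambda)$ to $(w,J_wf)$. Consider the equation

$$
\xi=J_{\tau_1(\xi,y)}(f'-f),\qquad \xi\in P_{Nr}.
$$

For $(f',y)$ near $(f,w_\lambda)$, Lemma 3.1(ii) shows that the right-hand side is a uniform contraction of a small closed ball about $0$. It is also Lipschitz in $(f',y)$. Its fixed point $\xi(f',y)$ is therefore Lipschitz, and it vanishes when $f'=f$.

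At the fixed point, $\tau_2-J_{\tau_1}f=J_{\tau_1}(f'-f)$, that is, $\tau_2=J_{\tau_1}f'$. Take $\phi(f',y)=\tau_1(\xi(f',y),y)$.

(iii) Fix $q\in P_D$ with $D\ge Nr$. By S3, almost every $q'\in P_{Nr}$ is a regular value of $(\omega,s)\mapsto s-J_\omega q$ on $S$. Since $J_\omega q'=q'$, every point of $[S]_{q+q'}$ is then $\emptyset$-regular. By Fubini's theorem, all points of $[S]_q$ are $\emptyset$-regular for almost every $q\in P_D$.

For such $q$, the zero set of the first component of $\Lambda_q$ is a manifold, and it is the graph of $\omega\mapsto J_\omega q$ over $[S]_q$. The derivative of $\Lambda_q$ is surjective exactly when that of $\omega_\lambda$ is surjective on the tangent space of this zero set. $\square$

## 4 Stability of Definable Quantities

In this section $a=(f,u)$ denotes a point of $\mathcal F\times I^n$. For a family $C$ over $I^{n+1}$, we write $C(a)=\{t:(a,t)\in C\}$. All constructions are effective, by S1 and S2.

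### 4.1 Separation and continuation of fibres

**Lemma 4.1.** *Let $e\ge0$. Let $A\subset\mathcal F\times I^n$ and $C\subset A\times I$ be existential families of dimension at most $e$. There is a closed existential family $K$ over $I^n$, with $\dim K\le e-1$, such that every $a\in A\setminus K$ has the following properties.*

*(i) There is $\gamma>0$ such that, for all $a'\in A$ near $a$, distinct points of $C(a')$ are at least $\gamma$ apart. In particular, $C(a)$ is finite.*

*(ii) For each $t\in C(a)$, there is a Lipschitz function $\theta$ on a neighborhood of $a$ in $A$ with $\theta(a)=t$ and $\theta(a')\in C(a')$.*

*Proof.* We construct three families. Each is existential by Lemmas 3.2 and 3.3(i). In the dimension estimates, $q$ is a polynomial for which the finitely many relevant almost-everywhere statements hold. In particular, closures may be computed in the fibre at $q$.

**Colliding points of a fibre.** Put

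$$
\begin{aligned}
B&=\{(a,t,t'):t,t'\in C(a),\ t\ne t'\},\\
K^1&=\{a:(a,t,t)\in\overline B\text{ for some }t\}.
\end{aligned}
$$

Let $W$ be the set of $u$ for which $C(q,u)$ is infinite. Since $\dim C_q\le e$, we have $\dim W\le e-1$. The closure of the part of $B_q$ over $W$ projects into $\overline W$.

The remaining part of $B_q$ has finite fibres over $A_q$, so its dimension is at most $e$. It contains no point $(u,t,t)$. By S2, the points of this form in its closure make up a set of dimension at most $e-1$. Hence $\dim K^1\le e-1$.

**Irregular points.** Write $C=\pi_{n+1}[S]$ and partition $S$ into $C^1$ manifolds $S_j$. Below, $\lambda$ ranges over the subsets of $\{1,\dots,n\}$ with $e$ elements. Let $K^2$ be the image under $\pi_n$ of those points of the $[S_j]$ that are not $\lambda$-regular for any such $\lambda$.

By Lemma 3.3(iii), these points of $[S_j]_q$ are the ones at which $\pi_n$ has rank less than $e$. By S3, $\dim K^2\le e-1$.

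**Colliding points of the base.** Let $A^\lambda\subset A$ be the image under $\pi_n$ of all $\lambda$-regular points of the $[S_j]$. Put

$$
\begin{aligned}
B^\lambda&=\{(f,u,u'):u,u'\in A_f,\ u\ne u',\ u_\lambda=u'_\lambda\},\\
K^3&=\bigcup_\lambda\{(f,u)\in A^\lambda:(f,u,u)\in\overline{B^\lambda}\}.
\end{aligned}
$$

By S2, outside a set of dimension at most $e-1$, every $u\in A_q$ has a neighborhood in which $A_q$ is an $e$-dimensional manifold. Suppose that such a point lies in $A^\lambda_q$.

The projection $\pi_n$ maps some $[S_j]_q$ into $A_q$, and $w\mapsto w_\lambda$ is a submersion at a preimage of $u$. Hence $u\mapsto u_\lambda$ is a submersion on $A_q$ at $u$. Since $|\lambda|=e$, it is injective near $u$, so $(u,u)\notin\overline{B^\lambda_q}$. Hence $\dim K^3\le e-1$.

**Conclusion.** Let $K$ be the closure of $K^1\cup K^2\cup K^3$, and let $a=(f,u)\in A\setminus K$. If (i) failed, compactness of $I$ would give $a\in K^1$.

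For (ii), choose $(f,w)\in[S_j]$ with $\pi_{n+1}w=(u,t)$. Since $a\notin K^2$, this point is $\lambda$-regular for some $\lambda$. For $a'=(f',u')\in A$ near $a$, use Lemma 3.3(ii) to define

$$
(u'',\theta(a'))=\pi_{n+1}\phi(f',u'_\lambda).
$$

Then $(f',u'',\theta(a'))\in C$, so $u''\in A_{f'}$. Also $u''_\lambda=u'_\lambda$, and $u''\to u$ as $a'\to a$. Since $a\in A^\lambda\setminus K^3$, we must have $u''=u'$ for all $a'$ close enough to $a$. Thus $\theta(a')\in C(a')$. $\square$

### 4.2 Where a formula can change its truth value

**Theorem 4.1.** *Let $X\subset\mathcal F\times I^n$ be defined by a formula. Let $A$ be an existential family over $I^n$ with $\dim A\le e$, where $e\ge0$. Under Assumption 2.1, there is a closed existential family $K$ with $\dim K\le e-1$ such that the indicator function of $X$ is locally constant on $A\setminus K$.*

*Proof.* We use induction on the formula, simultaneously for all $A$ and $e$.

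**Atomic formulas and connectives.** If the formula is atomic, take

$$
K=\overline{A\cap X}\ \cap\ \overline{A\setminus X}.
$$

This family is existential by Lemma 3.2. For almost every polynomial $q$, we have $K_q=\overline U\cap\overline V$, where $U$ and $V$ are disjoint semialgebraic sets of dimension at most $e$. Thus $K_q\subset(\overline U\setminus U)\cup(\overline V\setminus V)$, and S2 gives the dimension bound.

For a Boolean combination, take the union of the exceptional families of its parts.

**Quantifiers.** It remains to treat $X=\pi_nY$, where the theorem holds for $Y\subset\mathcal F\times I^{n+1}$. We use the induction hypothesis twice.

First apply it to $Y$ and $A\times I$. This gives a closed existential family $L$, with $\dim L\le e$, such that the indicator of $Y$ is locally constant on $(A\times I)\setminus L$. Put

$$
C=\big((A\times I)\cap L\big)\cup\big(A\times\{0,1\}\big).
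$$

This family is existential, is closed in $A\times I$, and has dimension at most $e$.

Next apply the hypothesis to $Y$ and $C$. This gives a closed existential family $L'$, with $\dim L'\le e-1$, such that the indicator of $Y$ is locally constant on $C\setminus L'$.

Let $K$ be the union of $\pi_nL'$ and the family given by Lemma 4.1 for $A$ and $C$. Let $a\in A\setminus K$, and let $a_i\to a$ in $A$.

*Case 1: $a\in X$.* Choose $t$ with $(a,t)\in Y$. If $t\notin C(a)$, then $(a,t)\notin L$, so $(a_i,t)\in Y$ for large $i$. If $t\in C(a)$, Lemma 4.1(ii) gives $t_i\in C(a_i)$ with $t_i\to t$. Since $(a,t)\notin L'$, we have $(a_i,t_i)\in Y$ for large $i$. In both situations $a_i\in X$ for large $i$.

*Case 2: $a\notin X$.* Suppose that infinitely many $a_i$ lie in $X$. After passing to a subsequence, $(a_i,t_i)\in Y$ and $t_i\to t$.

If infinitely many of these points belonged to $C$, their limit would lie in $C\setminus L'$ and hence in $Y$. This would contradict $a\notin X$. We may therefore assume that $t_i\notin C(a_i)$.

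The set $C(a_i)$ is closed and contains $0$ and $1$. Let $(\alpha_i,\beta_i)$ be the component of its complement that contains $t_i$. The indicator of $Y$ is constant on $\{a_i\}\times(\alpha_i,\beta_i)$, so this whole segment lies in $Y$.

Pass to a subsequence with $\alpha_i\to\alpha$ and $\beta_i\to\beta$. By Lemma 4.1(i), $\alpha<\beta$ and $C(a)$ is finite. Choose $t'\in(\alpha,\beta)\setminus C(a)$. Then $(a_i,t')\in Y$ for large $i$, while $(a,t')\notin L$. Hence $(a,t')\in Y$, again contradicting $a\notin X$. $\square$

### 4.3 Generic Lipschitz dependence

**Theorem 4.2.** *Let $v$ be a definable quantity. Under Assumption 2.1, there are closed conditions $S$ and $Z$, depending only on the formula for $v$, such that $C=\pi_1[S]$ and $K=\pi_0[Z]$ have the following properties.*

*(i) $\dim C\le0$, and $v(f)\in C(f)$ for every $f\in\mathcal F$.*

*(ii) The set $\mathcal U=\mathcal F\setminus K$ contains almost every polynomial, and it is open and dense.*

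*(iii) On $\mathcal U$, the sets $C(f)$ are finite and $v$ is locally Lipschitz.*

*In particular, the truth value of every sentence is locally constant on an open and dense subset of $\mathcal F$.*

*Proof.* Apply Theorem 4.1 to $X=\{(f,t):t<v(f)\}$ and $A=\mathcal F\times I$, with $e=1$. Call the exceptional family $L$, and put $C=L\cup(\mathcal F\times\{0,1\})$. If $0<v(f)<1$, the indicator of $X$ is not locally constant at $(f,v(f))$. This proves (i).

Let $K$ be given by Lemma 4.1 for this $C$, with $A=\mathcal F$ and $n=e=0$. By Lemma 3.2(ii), both closed families are described by closed conditions. Since $\dim K\le-1$ and polynomials are dense in $\mathcal F$, (ii) follows.

Let $f\in\mathcal U$. The set $C(f)$ is finite. For every $t\notin C(f)$, the truth value of $t<v(f')$ is constant for $f'$ near $f$. Hence $v$ is continuous at $f$.

Lemma 4.1(ii) gives a Lipschitz function $\theta(f')\in C(f')$ with $\theta(f)=v(f)$. Both $\theta(f')$ and $v(f')$ lie in $C(f')$ and tend to $v(f)$ as $f'\to f$. By Lemma 4.1(i), they coincide near $f$. $\square$

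**Connection to the literature on decision procedures:** The induction on dimension is in the tradition of Gabrielov's theorem of the complement [15]. Grigoriev [16] and Le Gal [17] proved that a generic restricted $C^\infty$ function generates an o-minimal structure. Closest to our purpose, Miller [18] proved decidability for generic families from quasianalytic classes whose derivatives are computable.

Those results treat all formulas at once, under a genericity hypothesis that cannot be verified from approximations. Here the formula is fixed. In return we obtain a finite order of smoothness, an open set of good instances, and a finite certificate of membership in that set.

Approximation-based procedures of another kind decide a fragment of the theory for inputs that are robust under uniform perturbations [19]. Others allow a bounded numerical error in the sentence being decided [20]. Theorem 4.2 concerns exact truth, with arbitrary equations and quantifier alternations.

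## 5 Interpolate-and-Sandwich Algorithm

Given a definable quantity $v$ and a rational tolerance $\varepsilon\in(0,1)$, the algorithm is as follows.

### Algorithm 1 Interpolate-and-Sandwich

**Step 0: Initialization.** Construct $S$ and $Z$ from Theorem 4.2, and write them with a common pair $(N,r)$. This step does not involve $f$. Set $\delta:=1$.

**Step 1: Approximation.** Using the oracle and Lemma 3.1(ii), obtain a rational polynomial map $p$ with $|J_w(f-p)|\le\delta$ for all $w\in I^N$.

**Step 2: Stability test.** Decide whether some $(w,s)\in Z$ satisfies $|s-J_wp|\le\delta$. If so, halve $\delta$ and goto Step 1.

**Step 3: Lower and upper bounds.** By quantifier elimination, compute the algebraic number $v(p)$ and the finite union of closed intervals

$$
T=\{w_1:(w,s)\in S,\ |s-J_wp|\le\delta\}.
\tag{4}
$$

Let $[\underline v,\overline v]$ be the component of $T$ that contains $v(p)$.

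**Step 4: Termination.** If $\overline v-\underline v\le\varepsilon$, return $[\underline v,\overline v]$. Otherwise halve $\delta$ and goto Step 1.

Step 3 is well defined because $v(p)\in C(p)\subset T$.

### 5.1 Proof of convergence

A *random perturbation of size $\sigma$* is an element $q\in P_{Nr}$ whose coefficients are independent and uniform on $[-\sigma,\sigma]$.

**Theorem 5.1.** *Fix a definable quantity $v$, and let Assumptions 2.1–2.2 hold.*

*(i) For every $f\in\mathcal F$, any interval returned by Algorithm 1 contains $v(f)$.*

*(ii) For every $f$ in the open and dense set $\mathcal U$, the algorithm terminates for every $\varepsilon$.*

*(iii) Let $\|f\|_\rho\le H$, where $H\ge1$, and let $\sigma,\eta\in(0,1)$. If $q$ is a random perturbation of size $\sigma$, then $f+q\in\mathcal U$ almost surely. With probability at least $1-\eta$, the algorithm terminates on $f+q$ in time polynomial in $H/(\sigma\varepsilon\eta)$.*

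*Proof.* (i) Suppose that Step 3 is reached, and put $f_\tau=p+\tau(f-p)$ for $\tau\in[0,1]$. Then $|J_wf_\tau-J_wp|\le\delta$ for all $w$. By the test in Step 2, every $f_\tau$ lies in $\mathcal U$.

By Theorem 4.2, $\tau\mapsto v(f_\tau)$ is continuous and $v(f_\tau)\in C(f_\tau)\subset T$. Hence $v(f)$ and $v(p)$ lie in the same component of $T$.

(ii) Define

$$
\begin{aligned}
\mu(f)&=\inf\{|s-J_wf|:(w,s)\in Z\},\\
T_f(\gamma)&=\{w_1:(w,s)\in S,\ |s-J_wf|\le\gamma\}.
\end{aligned}
\tag{5}
$$

Suppose that

$$
\mu(f)>\gamma\qquad\text{and}\qquad\operatorname{meas}T_f(\gamma)\le\varepsilon.
\tag{6}
$$

At any iteration with $2\delta\le\gamma$, Step 3 is reached and $T\subset T_f(\gamma)$. The algorithm therefore stops by that iteration.

Let $f\in\mathcal U$. The conditions $S$ and $Z$ are closed, and $I^N$ is compact. Hence $\mu(f)>0$, and the compact sets $T_f(\gamma)$ decrease to the finite set $C(f)$ as $\gamma\downarrow0$. Thus (6) holds for small $\gamma$.

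(iii) The proof is provided in Appendix A. $\square$

We can now state the main result.

**Theorem 5.2.** *Fix a format for problem (1)–(2). There are a finite order $\rho$, a space $P_{Nr}$ of perturbations, an open and dense set $\mathcal U\subset C^\rho$, and a deterministic algorithm using the oracle of Assumption 2.2, with the following properties.*

*(i) Whenever the algorithm terminates on $C^\rho$ data, it correctly decides feasibility and attainment of the infimum. For a feasible problem, it returns an interval of length at most $\varepsilon$ containing $F^*$, and a box with sides at most $\varepsilon$ containing a limit solution.*

*(ii) It terminates for every instance in $\mathcal U$ and every $\varepsilon$.*

*(iii) On $\mathcal U$, feasibility and attainment are locally constant. Every feasible instance in $\mathcal U$ has exactly one limit solution. This solution and $F^*$ are locally Lipschitz in the $C^\rho$ norm.*

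*(iv) Let $f$ be any instance with $\|f\|_\rho\le H$, where $H\ge1$, and let $\sigma,\varepsilon,\eta\in(0,1)$. After a random perturbation of size $\sigma$, the instance lies in $\mathcal U$ almost surely. With probability at least $1-\eta$, the perturbed instance is solved in time polynomial in $H/(\sigma\varepsilon\eta)$. The polynomial depends on the format.*

*Proof.* Apply Theorems 4.2 and 5.1 to the $d+3$ quantities of Remark 2.1. Use one pair $(N,r)$ for all of them, and let $\mathcal U$ be the intersection of their open and dense sets. An enclosure of length less than $1$ determines a truth value.

One oracle call gives a bound $H'\ge1$ on $\|f\|_1$, with $H'=O(1+\|f\|_1)$. Enclose the coordinates of $x^*$ with tolerance $\varepsilon/(4dH')$. Then evaluate $F_1$ at a point of the resulting box, with error at most $\varepsilon/4$. This determines $F^*=F_1(x^*)$ to within $\varepsilon/2$. Parts (i) and (ii) follow, and a union bound gives (iv).

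In (iii), only uniqueness remains to be shown. Let $f\in\mathcal U$ be feasible. Adding $\tau\|x-x^*(f)\|_2^2$ to $F_1$, with the Euclidean norm and $\tau>0$, leaves $M_1$ unchanged and makes the limit solution unique. The truth value of uniqueness is constant near $f$. Letting $\tau\downarrow0$ shows that uniqueness holds at $f$. $\square$

## 6 Examples and Limitations

**Example 6.1** (Example 2.1 continued). Let $h(x,y)=y^3-3y-x$. The limit solution $(x,y)=(2,2)$ and the fold point $z=-1$ together solve

$$
h(x,y)=0,\qquad h(x,z)=0,\qquad \partial_yh(x,z)=0.
\tag{7}
$$

The Jacobian determinant of this system at $(2,2,-1)$ is $-54$. The answer is thus determined by a regular system, although the inner problem is irregular. The auxiliary point $z$ and the derivative in (7) illustrate why our conditions carry extra nodes and repeated nodes.

**Example 6.2** (Other formulations). Theorems 4.2 and 5.1 apply to every definable quantity. They therefore also cover pessimistic multilevel programs, generalized semi-infinite programs, and followers who play a pure Nash equilibrium, all on boxes. Bounded integer variables and exactly known rational polynomial constraints can be written into the formula, and they are then not perturbed. We do not assert uniqueness of solutions for these variants, or agreement between different tie-breaking conventions.

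The restriction on termination in Theorem 5.2 cannot be removed. Call a sequence of $C^\infty$ instances *computable* if one Turing machine produces rational polynomial approximations of its members, to any accuracy and in any $C^j$ norm.

**Theorem 6.1.** *Let $k\ge2$, and let $\mathcal N\subset\mathbb N$ belong to the class $\Sigma^1_{k-1}$ of the analytical hierarchy. There is a computable sequence of $C^\infty$ $k$-level instances, all of one format, whose $i$-th member is feasible if and only if $i\in\mathcal N$.*

*Proof.* The proof is provided in Appendix B. $\square$

This is an analogue for smooth data of Jeroslow's theorem on linear multilevel programs and the polynomial hierarchy [21]. Already for two levels, feasibility cannot be decided even with an oracle for the halting problem.

**Remark 6.1.** The order $\rho$ and the exponent in Theorem 5.2 grow very rapidly with the format in our construction. The theorem says nothing about general $C^2$ data, which are the setting of [1]. Part (iv) concerns the perturbed instance, whose value need not be close to that of a degenerate original instance. The algorithm has not been implemented, and it is not proposed as a practical solver.

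## 7 Conclusions

For every fixed format, sufficiently smooth optimistic multilevel programs can be solved to certified global optimality on an open and dense set of instances, with polynomial smoothed complexity. This holds with equality constraints, without constraint qualifications, and with exact optimality at all lower levels. In the worst case, the same class of problems is hard for successive levels of the analytical hierarchy.

The key property is that interpolation at moving nodes makes existential families closed under topological closure. This lets dimension estimates for polynomial data control the behavior of all nearby smooth data. It remains open to determine the least order of smoothness for a given format, and to replace quantifier elimination by bounding problems of practical size.

## A Smoothed Complexity: Proof of Theorem 5.1(iii)

We approximate $f$ by a polynomial and estimate the measure of a tube, following the method of Yomdin's quantitative Sard theorem [22]. Constants $c,c_1,\dots$ depend only on the formula and on $\rho$. We use two published estimates.

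First, the multivariate Jackson theorem [23] gives, for $j<\rho$ and all sufficiently large $D$, a map $p\in P_D$ with

$$
\|f-p\|_j\le c\|f\|_\rho D^{-(\rho-j)}.
\tag{8}
$$

Second, let $Q$ be a nonzero polynomial of degree at most $\Delta$ on $\mathbb R^m$. Wongkew's bound [24] implies

$$
\operatorname{meas}\{z\in[-1,1]^m:\operatorname{dist}(z,Q^{-1}(0))\le\beta\}\le c(m)\,\Delta\beta.
\tag{9}
$$

**Polynomial data.** Write $P=P_{Nr}$. For $p\in P_D$, define

$$
\begin{aligned}
V_p&=\{s-J_wp:(w,s)\in Z\}\subset P,\\
W_p&=\{(w_1,s-J_wp):(w,s)\in S\}\subset I\times P.
\end{aligned}
$$

For $q\in P$, we have $q\in V_p$ exactly when $p+q\in K$. Likewise, $(t,q)\in W_p$ exactly when $t\in C(p+q)$. By Theorem 4.2 and Fubini's theorem, both sets are null for almost every $p\in P_D$, provided $D\ge D_0$ for a constant $D_0$.

The map $w\mapsto J_wp$ has degree $O(D)$, and the number of variables is fixed. By S1, each of $V_p$ and $W_p$ is described by polynomials whose degrees sum to at most $D^b$. Here $b\ge1$ depends only on $S$ and $Z$.

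A null semialgebraic set lies in the zero set of the product of the nonzero polynomials in its description. Thus, when $V_p$ and $W_p$ are null, each lies in a hypersurface of degree at most $D^b$.

**Smooth data.** We now impose the last requirement on $\rho$, namely $\rho\ge dNr+2b$. By (8) and Lemma 3.1(ii), we can choose $p\in P_D$ such that both sets are null and

$$
\max_w|J_w(f-p)|\le\gamma:=c_1HD^{-2b}.
$$

If $\mu(f+q)\le\gamma$, then $q$ is within $2\gamma$ of $V_p$. If $t\in T_{f+q}(\gamma)$, then $(t,q')\in W_p$ for some $q'$ with $|q-q'|\le2\gamma$. Rescale $q$ by $1/\sigma$ and apply (9) to both sets. This gives

$$
\Pr[\mu(f+q)\le\gamma]\le\frac{c_2H}{\sigma D^b},\qquad
\mathbb E\big[\operatorname{meas}T_{f+q}(\gamma)\big]\le\frac{c_2H}{\sigma D^b}.
\tag{10}
$$

Letting $D\to\infty$ in the first inequality shows that $\mu(f+q)>0$ almost surely. Hence $f+q\in\mathcal U$ almost surely.

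By (10) and Markov's inequality, (6) fails for $f+q$ with probability at most $2c_2H/(\sigma\varepsilon D^b)$. Take the least $D\ge D_0$ for which this is at most $\eta$. Then $D^b\le c_3H/(\sigma\varepsilon\eta)$, so

$$
\gamma\ge c_4(\sigma\varepsilon\eta)^2/H.
$$

With probability at least $1-\eta$, the algorithm therefore stops while $\delta\ge c_5(\sigma\varepsilon\eta)^2/H$.

Up to that point, the oracle's answers have length polynomial in $H/(\sigma\varepsilon\eta)$. Each iteration consists of quantifier elimination in a fixed number of variables, followed by isolation and comparison of real algebraic numbers. These operations take polynomial time [12], and the number of iterations is logarithmic. $\square$

## B Worst-Case Instances: Proof of Theorem 6.1

We use the normal form for the analytical hierarchy [25, Ch. 3], identifying Baire space with the irrationals in $I$. Every $\Sigma^1_1$ relation is then a projection along $I$ of a $\Pi^0_2$ relation. Each further level is obtained by complementation and another projection. Consequently,

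$$
i\in\mathcal N\iff\exists u_1\,\neg\exists u_2\,\neg\cdots\neg\exists u_{k-1}\ \ u\in\bigcap_{m\ge0}U_{im},
\tag{11}
$$

where the quantifiers range over $I$ and the sets $U_{im}\subset I^{k-1}$ are uniformly effectively open. For $k=2$, the prefix is just $\exists u_1$.

Consider the effectively open subset of $I^k$ given by

$$
O_i=\bigcup_{m\ge0}(U_{i0}\cap\dots\cap U_{im})\times(2^{-m-1},1].
$$

As in [7], we represent its complement as the zero set of a smooth function. Enumerate rational open boxes, possibly empty, whose intersections with $I^k$ have union $O_i$. Take a standard bump function positive exactly on the $j$-th box, and scale it to have $C^j$ norm at most $2^{-j}$. The sum $\psi_i$ is smooth, is uniformly computable, and is positive exactly on $O_i$.

Level $1$ controls $u_1$. Each level $j$ with $1<j<k$ controls $(u_j,y_j)$, and level $k$ controls $y_k$.

Level $k$ maximizes $y_k$ subject to $\psi_i(u,y_k)=0$. If $u\in\bigcap_mU_{im}$, its feasible set is $\{0\}$. Otherwise its feasible set is $[0,2^{-m}]$, where $m$ is the first index with $u\notin U_{im}$. It therefore always has a solution, and $y_k=0$ exactly when $u\in\bigcap_mU_{im}$.

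Each level $j$ with $1<j<k$ maximizes $y_j$ subject to $y_jy_{j+1}=0$. By downward induction, it always has a solution, and the optimal $y_j$ depends only on $u_1,\dots,u_{j-1}$. This value is $1$ if some $u_j$ leads to $y_{j+1}=0$, and it is $0$ otherwise.

The leader has objective $0$ and constraint $y_2=0$. The problem is then feasible exactly when the right-hand side of (11) holds. $\square$
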